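\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{A short proof of relay self-oscillation for second order, stable, nonminimum phase plants with positive DC gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ideal relay is placed in negative feedback around a strictly proper, second order plant that is stable, has a positive real zero, and has a positive DC gain. Rabi proved that the trajectories of this loop converge to a single limit cycle, which is symmetric and has two switches per period.

We give a proof that rests on one computation. Divide the vector field on one side of the switching line by the square root of a mechanical energy. The new field has negative divergence, and its flux through the line measures length. Hence the map from one switching point to the next shortens intervals. The proof does not solve the differential equation, distinguish pole configurations, or differentiate this map. It covers every trajectory of an on-off relay, and every Filippov solution except the one that rests at the origin forever.
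\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hy} should a relay loop settle into the same oscillation wherever it starts? We give a short answer for the relay feedback system (RFS) in which an ideal relay $u=-\sign y$, with no hysteresis or delay, drives the plant
\begin{equation}
\frac{-\kappa s+\gamma}{s^2+as+b},\qquad a,b,\gamma,\kappa>0.
\label{eq:plant}
\end{equation}

A limit cycle is called \emph{symmetric} if reflection through the origin leaves it unchanged, and \emph{unimodal} if the relay switches exactly twice in each period. Rabi~\cite{rabi} proved that this RFS \emph{self-oscillates}: its trajectories converge to one symmetric, unimodal limit cycle. Such a guarantee matters for relay autotuning~\cite{autotune}, where controller gains are read off an observed oscillation. We reprove the result as Theorem~\ref{thm:main}.

\subsection{Previous results}
\subsubsection{Plants of arbitrary order}
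{\AA}str\"om~\cite{astrom} gives conditions that a symmetric cycle must satisfy, and a test for its local stability. Megretski~\cite{megretski} and Gon\c{c}alves et al.~\cite{goncalves} give sufficient conditions for global stability, which must be checked for the plant at hand.

\subsubsection{Second order plants}
The usual tool is the map between consecutive switching points, as in Andronov, Vitt and Khaikin~\cite{avk}. Holmberg~\cite{holmberg} obtains global convergence for stable plants once the limit cycle is known to be unique. For the plants~\eqref{eq:plant}, Rabi~\cite{rabi} shows that the map is a contraction. He computes the trajectories and bounds the slope of the map separately for distinct real, repeated, and complex poles.

\subsubsection{Return maps of planar affine flows}
Later work on piecewise linear systems offers a route without these cases. Carmona and Fern\'andez-S\'anchez~\cite{integral} divide an affine vector field by a quadratic that makes it divergence free. Integration around an arc and its chord then gives an implicit equation for the return map. From this equation, Carmona et al.~\cite{properties} determine the concavity of the map and its position relative to the diagonal.

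For our RFS these results say that the speed of the output on returning to zero is a positive, increasing, concave function of its speed on leaving zero, and is the smaller of the two speeds. Such a function has slope less than one, which is the estimate that Rabi's theorem needs.

The shortest derivation of these facts that we know is due to Xu and Yu~\cite[Proposition~2.2]{xuyu}. They differentiate the map, apply Liouville's formula to two determinants, and prove that an auxiliary quadratic is positive. They then eliminate the return time, differentiate again, and find the sign of the second derivative from an energy identity.

\subsubsection{Relation to the present proof}
We replace those steps by the single identity~\eqref{eq:div}. It does not give concavity, but the theorem does not need concavity.

The method is that of Bendixson and Dulac. Powers of energy-like functions are well-known Dulac multipliers; see Cherkas~\cite{cherkas}. Flux was applied to affine return maps in~\cite{integral}, and Bisoffi et al.~\cite{bisoffi} relate energy to phase plane area for oscillators with resets. The reduction to a scalar map, the finiteness of the exit time, and the monotonicity of the map are as in~\cite{rabi}, and are reproved below. Our contribution is to choose the multiplier so that flux through the switching line is exactly length. The sign of the divergence then gives the required estimate directly.

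\subsection{Outline of the paper}
Section~\ref{sec:prelim} fixes the model and the notion of trajectory. Section~\ref{sec:main} contains the whole proof. The remaining parts are supplements. Section~\ref{sec:other} treats plants with no zero or with a negative zero, and the Appendix recovers the slope bound of~\cite{rabi}.

\section{Preliminaries}\label{sec:prelim}
As in~\cite{rabi}, the plant has a minimal realization $(A,B,C)$ with no feedthrough term, so the word ``proper'' there means strictly proper. Such a second order plant is stable, nonminimum phase, and of positive DC gain exactly when it has the form~\eqref{eq:plant}. Minimal realizations are similar to one another, so we may use the observer realization $\dot x=Ax+Bu$:
\begin{equation}
\dot x_1=-bx_2+\gamma u,\quad
\dot x_2=x_1-ax_2-\kappa u,\quad y=x_2.
\label{eq:state}
\end{equation}
The \emph{switching line} is $\{y=0\}$.

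\begin{definition}
A trajectory of the RFS is a locally absolutely continuous function $x:[0,\infty)\to\mathbb R^2$ that satisfies~\eqref{eq:state} almost everywhere, for some measurable $u$ such that $|u|\le1$ and $u=-\sign y$ whenever $y\ne0$. It is an on-off trajectory if $u$ takes only the values $\pm1$.
\end{definition}

The trajectories are the Filippov solutions~\cite{filippov}, so they include sliding motions. The function $x\equiv0$ is a trajectory, but it is not an on-off trajectory.

If $x$ is a trajectory, then so is $-x$. Also, since $A$ is Hurwitz, there is a constant $M$ such that every solution of~\eqref{eq:state} with $|u|\le1$ satisfies
\begin{equation}
\|x(t)\|\le M\bigl(1+\|x(0)\|\bigr)
\label{eq:bounded}
\end{equation}
at all times $t\ge0$ at which it is defined.

\section{The self-oscillation theorem}\label{sec:main}
Above the switching line, the state follows the vector field $F(x)=Ax-B$. Along solutions of $\dot x=F(x)$ we have
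\begin{equation}
\dot y=z,\quad \dot z=-az-by-\gamma,
\quad\text{where } z=x_1-ay+\kappa.
\label{eq:osc}
\end{equation}
Thus $y$ moves like a damped mass on a spring, under gravity $\gamma$.

\subsection{The map between switching points}
\begin{lemma}\label{lem:exit}
Let $x$ solve $\dot x=F(x)$, with $y(t)>0$ for all small $t>0$. Then $y$ has a first positive zero $\tau$, and $\dot y(\tau)=x_1(\tau)+\kappa<0$.
\end{lemma}
\begin{proof}
By stability $y(t)\to-\gamma/b<0$. So $\tau$ exists, and $\dot y(\tau)\le0$. If $\dot y(\tau)=0$, then $\ddot y(\tau)=-\gamma<0$ by~\eqref{eq:osc}, and $y$ would be negative just before $\tau$.
\end{proof}

For $\xi>-\kappa$ the lemma applies to the solution that starts at $(\xi,0)$, because $\dot y(0)=\xi+\kappa>0$.

\begin{definition}
For $\xi>-\kappa$, let $\Gamma_\xi$ be the arc of this solution up to its first return to the switching line. Write $\tau(\xi)$ for its duration and $(-g(\xi),0)$ for its end point.
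\end{definition}

In the notation of~\cite{rabi}, $g=-f_+$. Lemma~\ref{lem:exit} gives $g(\xi)>\kappa$. The arc meets the line transversally at both ends, so $\tau$ is continuous.

\subsection{The map shortens every interval}
\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,scale=0.98,font=\small]
\fill[black!12] (3.4,0) .. controls (4.0,3.0) and (-2.0,3.0) .. (-2.7,0)
 -- (-1.6,0) .. controls (-1.2,1.5) and (1.7,1.5) .. (1.4,0) -- cycle;
\draw[->] (-3.5,0) -- (4.1,0) node[right] {$x_1$};
\draw[thick,->] (3.4,0) .. controls (4.0,3.0) and (-2.0,3.0) .. (-2.7,0);
\draw[thick,->] (1.4,0) .. controls (1.7,1.5) and (-1.2,1.5) .. (-1.6,0);
\draw[line width=2pt] (1.4,0) -- (3.4,0);
\draw[line width=2pt] (-2.7,0) -- (-1.6,0);
\fill (-0.4,0) circle (1.5pt);
\node[below] at (-0.4,-0.05) {$-\kappa$};
\node[below] at (1.4,0) {$\xi$};
\node[below] at (3.4,-0.05) {$\eta$};
\node[below] at (-1.55,0) {$-g(\xi)$};
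\node[below] at (-2.8,0) {$-g(\eta)$};
\node[above] at (2.4,0) {$I$};
\node[above] at (-2.05,0) {$J$};
\node at (0.8,1.65) {$\Omega$};
\node at (0.2,0.8) {$\Gamma_\xi$};
\node at (3.1,1.95) {$\Gamma_\eta$};
\end{tikzpicture}
\caption{The field $F/\sqrt E$ enters $\Omega$ through $I$ and leaves through $J$, with unit normal component on both. Its divergence is negative, so $J$ is shorter than $I$.}
\label{fig:flux}
\end{figure}

\begin{lemma}\label{lem:short}
If $-\kappa<\xi<\eta$, then
\[
0<g(\eta)-g(\xi)<\eta-\xi .
\]
\end{lemma}
\begin{proof}
By uniqueness of solutions, $\Gamma_\xi$ and $\Gamma_\eta$ are disjoint simple arcs. They lie in one half-plane, so their end points cannot interlace. Hence $g(\xi)<g(\eta)$. Together with the segments $I=[\xi,\eta]$ and $J=[-g(\eta),-g(\xi)]$ of the switching line, the two arcs bound a region $\Omega\subset\{y>0\}$; see Figure~\ref{fig:flux}.

Consider the energy
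\[
E=z^2+by^2+2\gamma y .
\]
Its only zero in $\{y\ge0\}$ is the point $x=(-\kappa,0)$, which lies outside $\overline\Omega$. We have $\dv F=-a$, and~\eqref{eq:osc} gives $F\cdot\nabla E=-2az^2$. Therefore, in $\Omega$,
\begin{equation}
\dv\frac{F}{\sqrt E}
=-\frac{a}{E^{1/2}}+\frac{az^2}{E^{3/2}}
=-a\,\frac{by^2+2\gamma y}{E^{3/2}}<0 .
\label{eq:div}
\end{equation}

The field $F/\sqrt E$ is tangent to both arcs. On the switching line its vertical component is $z/|z|$, which equals $+1$ on $I$ and $-1$ on $J$. Its outward flux from $\Omega$ is therefore $|J|-|I|$. By the divergence theorem and~\eqref{eq:div}, this flux is negative.
\end{proof}

\subsection{Main result}
\begin{theorem}\label{thm:main}
Let the plant of the RFS be second order, strictly proper, stable and nonminimum phase, with positive DC gain. Then the RFS has a symmetric, unimodal limit cycle $\Gamma$ such that
\[
\operatorname{dist}\bigl(x(t),\Gamma\bigr)\to0\quad\text{as } t\to\infty
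\]
for every trajectory other than $x\equiv0$. In particular, every on-off trajectory converges to $\Gamma$.
\end{theorem}
\begin{proof}
\emph{Step 1: chains of arcs converge to one cycle.}
Take $\xi_0>-\kappa$ and set $\xi_{n+1}=g(\xi_n)$. The arcs
\[
\Gamma_{\xi_0},\ -\Gamma_{\xi_1},\ \Gamma_{\xi_2},\ -\Gamma_{\xi_3},\ \dots
\]
join end to end, and form a solution of the loop equations with $u=\pm1$. Call it the \emph{chain} from $\xi_0$.

The sequence $(\xi_n)$ is bounded by~\eqref{eq:bounded}, and it is monotone because $g$ is increasing. So it has a limit $\xi^*\ge\kappa$. By Lemma~\ref{lem:short}, $g$ is continuous and has at most one fixed point. Hence $g(\xi^*)=\xi^*$, and $\xi^*$ does not depend on $\xi_0$.

The chain from $\xi^*$ traces the periodic orbit
\[
\Gamma=\Gamma_{\xi^*}\cup(-\Gamma_{\xi^*}),
\]
which is symmetric and unimodal. Since $\tau(\xi_n)\to\tau(\xi^*)>0$, every chain is defined for all $t\ge0$. By continuous dependence on initial conditions, the arcs $\Gamma_{\xi_n}$ converge uniformly to $\Gamma_{\xi^*}$. So every chain converges to $\Gamma$.

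\emph{Step 2: up to sign, every nonzero trajectory joins a chain.}
If $y\equiv0$, then~\eqref{eq:state} gives $x_1=\kappa u$ and $\dot x_1=(\gamma/\kappa)x_1$ almost everywhere. Since $x_1$ is bounded, this forces $x\equiv0$.

So a nonzero trajectory has $y\ne0$ at some time, and by symmetry we may suppose that $y<0$ then. By Lemma~\ref{lem:exit} applied to $-x$, the trajectory next meets the switching line at a point $(\xi_0,0)$ with $\xi_0>\kappa$. Near this point
\[
\dot y\ge x_1-ay-\kappa>0,
\]
whatever the value of $u$. The trajectory must therefore enter $\{y>0\}$ and follow $\Gamma_{\xi_0}$ to $(-\xi_1,0)$. As $\xi_1>\kappa$, the same argument applies there with signs reversed. By induction the trajectory follows the chain from $\xi_0$, and so it converges to $\Gamma$.

In particular there is no other periodic orbit, so $\Gamma$ is a limit cycle.
\end{proof}

The proof also supplies an on-off trajectory from every initial state. A chain or its negative starts at each point of the switching line, and Lemma~\ref{lem:exit} brings every other state to that line.

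For Filippov solutions, the exception $x\equiv0$ is unavoidable. The appendix of~\cite{rabi} claims for these solutions only that at least one from each state converges to the cycle, and it lists motions that slide toward the origin. Step~2 shows that sliding is in fact directed away from the origin, so there are no further exceptions.

\section{Other locations of the zero}\label{sec:other}
The two secondary results of~\cite{rabi} concern $\kappa=0$ and $\kappa<0$. Both follow from a standard Lyapunov argument of Lur'e type, which we include for completeness.

\begin{proposition}
Let $a,b,\gamma>0$ and $\kappa\le0$ in~\eqref{eq:state}. Then every trajectory converges to the segment $\{|x_1|\le|\kappa|,\ y=0\}$. For $\kappa=0$ this segment is the origin.
\end{proposition}
\begin{proof}
Let $V=x_1^2+by^2+2\gamma|y|$. Where $y\ne0$,
\[
\dot V=-2(b|y|+\gamma)(a|y|-\kappa).
\]
At almost every time with $y=0$ we have $\dot y=0$, so $x_1=\kappa u$ and $\dot V=2\gamma\kappa u^2\le0$. Thus $\dot V\le-2a\gamma|y|$ almost everywhere, and $y$ is integrable.

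By~\eqref{eq:state} and~\eqref{eq:bounded}, $x$ has a Lipschitz constant $L$. Hence $y\to0$. Averaging the second equation of~\eqref{eq:state} over $[t,t+\delta]$ now gives $\limsup_{t\to\infty}|x_1(t)|\le|\kappa|+L\delta$, for every $\delta>0$.
\end{proof}

\appendices
\section{Schur stability of the linearized map}
On the way to his theorem, Rabi establishes the following properties of $g$. We have not needed them, but the same energy gives them quickly.

\begin{proposition}
For the plant~\eqref{eq:plant}, we have $0<g'<1$ on $(-\kappa,\infty)$. For each $\theta\ge\xi^*$, the map $g$ is a contraction of $[0,\theta]$ into itself.
\end{proposition}
\begin{proof}
By transversality, $\tau$ and $g$ are smooth. Let $v=\xi+\kappa$ and $w=g(\xi)-\kappa$ be the values of $|z|$ at the two ends of $\Gamma_\xi$. Along the arc, both $\partial x/\partial\xi$ and $F(x)$ solve the linear system with matrix $A$. Their determinant therefore equals $ve^{-at}$.

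Differentiating the end point $(-g(\xi),0)$ with respect to $\xi$ shows that this determinant is $wg'(\xi)$ at $t=\tau$. This gives the classical formula
\[
g'(\xi)=(v/w)\,e^{-a\tau},
\]
which is also the first step in~\cite[Proposition~2.2]{xuyu}. While $y>0$ we have $\dot E=-2az^2>-2aE$. Hence $w^2>v^2e^{-2a\tau}$, and so $0<g'<1$.

For $\theta\ge\xi^*$ it follows that $0<g\le g(\theta)\le\theta$ on $[0,\theta]$. The maximum of $g'$ on this compact interval is less than one.
\end{proof}

In particular the multiplier $g'(\xi^*)^2$ of the cycle $\Gamma$ lies in $(0,1)$, so $\Gamma$ is hyperbolic and orbitally stable.

\end{document}
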